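\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry}

\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\Sd}{\mathcal{S}_+^d}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Pprior}{\mathbb{P}_{\mathrm{prior}}}
\newcommand{\Ppost}{\mathbb{P}_{\mathrm{posterior}}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[The posterior limit with dependent weights]{A Short Proof of the Posterior Limit for Bayesian Neural Networks with Dependent Weights}
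\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Apollonio, Franzina and Torrisi \cite{AFT} showed that, for a Gaussian likelihood, the posterior output of a deep neural network with dependent and possibly heavy-tailed weights tends to an explicit Gaussian mixture when the hidden layers are made wide one after the other. Their proof starts from the limit theorem for the prior in \cite{LAJLYC} and needs the limiting random covariance matrix to be invertible. We give a short proof which starts from the definition of the network and uses no result of either paper. It consists of one Laplace transform, to which dominated convergence is applied, and one completion of the square in dimension one. The same argument removes the invertibility assumption and lets the widths grow in any order or simultaneously. We also derive the known sufficient conditions for invertibility in an elementary way.
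\end{abstract}

\maketitle

{\scriptsize
\noindent{\em Keywords }{ Bayesian Neural Networks; Infinite-Width Limit; Gaussian Mixture; Laplace Transform}

\noindent{\em 2020 Mathematics Subject Classification }{ 60F05; 60E07, 62F15, 68T07}
}

\section{Introduction}

A fully connected and feedforward neural network is a composition of affine maps, alternated with a fixed nonlinearity acting on each coordinate. In the Bayesian approach the coefficients of the affine maps, called weights and biases, are drawn from a prior, which is then updated with the training data. The resulting law of the output is complicated at finite width, and one looks for its limit as the hidden layers become wide.

\paragraph{Overview.} For independent Gaussian weights the prior output tends to a Gaussian process. This is due to Neal \cite{Neal} for one hidden layer; for deep networks see \cite{H,LBN,MHR}. Stable weights lead to stable limits \cite{FFP}. Hron et al.\ \cite{HBNPS} showed that convergence passes from the prior to the posterior when the likelihood is bounded and continuous.

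Lee et al.\ \cite{LAJLYC} studied a prior in which all the weights leaving a node share a random variance. Their Theorem~16 states that the output tends to a Gaussian mixture if the widths are sent to infinity one at a time, from the first hidden layer to the last. As reported in \cite{AFT}, other ways of taking the limit were left open there.

The main result of Apollonio, Franzina and Torrisi \cite[Theorem~3]{AFT} identifies the corresponding limit of the posterior for a Gaussian likelihood, provided that the limiting covariance matrix is almost surely invertible. The proof has three stages. The first is \cite[Theorem~16]{LAJLYC}, which relies on a limit theorem for triangular arrays of random matrices \cite[Corollary~41]{LAJLYC}. The second is a lemma on the weak convergence of tilted measures. The third is a computation with matrix Gaussian densities. Changing the order of the limits takes a further induction, carried out in \cite[Appendix~A]{AFT} when the activation function is bounded or the L\'evy measures beyond the first layer are finite.

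\paragraph{Our contribution.} We prove \cite[Theorem~3]{AFT}, including the limit under the prior on which it depends, directly from the definition of the model. Apart from routine analysis, we quote two textbook facts: the continuity theorem for Laplace transforms and Campbell's formula.

The idea is to allow a width to take the value $\infty$ and to prove that the law of the output is a continuous function of the widths. A layer of width $n$ turns one covariance matrix into the next. Up to a constant factor, the Laplace transform of the new matrix is
\[
\Big(1-\frac{\E\,\psi_n(Q)}{n}\Big)^n,\qquad\text{where}\quad \psi_n(t)=n\,\E[1-\e^{-tV_{n,1}}].
\]
Here $V_{n,1}$ is the variance of a node and $Q\geq0$ is a scalar random variable which depends continuously on the old matrix. The hypothesis on the variances says exactly that $\psi_n$ converges pointwise. Since $\psi_n$ is monotone and concave, the convergence is locally uniform and dominated by a linear function. Thus we may pass to the limit under the expectation, even while the old matrix varies (Lemma~\ref{le:layer}). This replaces both the limit theorem for matrix arrays and the induction on the order of the limits. The likelihood is then handled at finite width by an identity which reduces to dimension one (Lemma~\ref{le:gauss}).

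The outcome, Theorem~\ref{thm:posterior}, is stronger than \cite[Theorem~3]{AFT}. It needs no invertibility, and it holds for every order of the limits and for simultaneous growth of the widths, with no additional assumption.

Several ingredients are known. Describing a network by its Markov chain of conditional covariance matrices is standard for Gaussian priors \cite{BDL,LBN,MPT,NXL}, and is used for the present prior in \cite[Appendix~A]{AFT}. The functions $\psi_n$ are a classical tool for infinitely divisible laws on the half-line \cite[Section~XIII.7]{Feller}. For a fixed covariance matrix, the convergence in Lemma~\ref{le:layer} is due to \cite{LAJLYC}. Lemma~\ref{le:gauss} is the usual Gaussian conjugacy \cite[Chapter~2]{RW}, which is applied at finite width to deep linear networks in \cite{BGIPR}. What we add is the direct proof of joint continuity in the width and the covariance matrix, and the observation that it suffices for the whole theorem.

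\paragraph{Plan of the paper.} Section~\ref{sec:model} defines the model and Section~\ref{sec:prel} states the textbook facts. Sections~\ref{sec:prior} and~\ref{sec:posterior} treat the prior and the posterior, and together form the proof of the main theorem. Section~\ref{sec:inv}, which that proof does not use, concerns the invertibility of the limiting covariance matrix.

\section{Neural networks}\label{sec:model}

We keep the model and most of the notation of \cite{AFT}. We write $\mathbb N^*:=\{1,2,\ldots\}$ and $[n]:=\{1,\ldots,n\}$. Vectors are columns, $\|\cdot\|$ is the Euclidean norm, $1_d:=(1,\ldots,1)^\top\in\R^d$, and the activation function $\sigma:\R\to\R$ acts on vectors componentwise.

\subsection{The network and the data}

Fix the number $L\geq1$ of hidden layers, the input dimension $n_0$ and the output dimension $m:=n_{L+1}$. Only the hidden widths $\bn:=(n_1,\ldots,n_L)$ will vary. The inputs $x(1),\ldots,x(d)$ are the columns of $\bx\in\R^{n_0\times d}$, and the responses $y(1),\ldots,y(d)$ are the columns of $\by\in\R^{m\times d}$. Let $x_j\in\R^d$ be the transpose of the $j$-th row of $\bx$. The values of the node $h\in[n_\ell]$ of the layer $\ell$ at the $d$ inputs form a vector $Z_h^{(\ell)}\in\R^d$, given by
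\begin{equation}\label{eq:net}
\begin{aligned}
Z_h^{(1)}&:=B_h^{(1)}1_d+\sum_{j=1}^{n_0}W_{hj}^{(1)}x_j,\\
Z_h^{(\ell+1)}&:=B_h^{(\ell+1)}1_d+\sum_{j=1}^{n_\ell}W_{hj}^{(\ell+1)}\sigma(Z_j^{(\ell)}),\qquad \ell\in[L].
\end{aligned}
\end{equation}
The output $Z^{(L+1)}(\bx)\in\R^{md}$ is obtained by stacking $Z_1^{(L+1)},\ldots,Z_m^{(L+1)}$. In the same way, $y:=\mathrm{vec}(\by^\top)\in\R^{md}$ is obtained by stacking the transposed rows of $\by$.

\subsection{The prior and the posterior}

Let $C_B\geq0$ and $C_W>0$. Under $\Pprior$, whose expectation we denote by $\E$,
\[
B_h^{(\ell)}\sim\mathcal N_1(0,C_B),\qquad
W_{hj}^{(\ell)}=\sqrt{V_{n_{\ell-1},j}^{(\ell-1)}}\,N_{hj}^{(\ell)},\qquad
N_{hj}^{(\ell)}\sim\mathcal N_1(0,C_W).
\]
Here $V_{n_0,j}^{(0)}:=1/n_0$ and, for $\ell\in[L]$, the variances $V_{n_\ell,j}^{(\ell)}$, $j\in[n_\ell]$, are non-negative and identically distributed. The variables $B$, $V$ and $N$ are all independent. The posterior for the Gaussian likelihood is
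\[
\dd\Ppost\propto\exp\big(-\|Z^{(L+1)}(\bx)-y\|^2\big)\,\dd\Pprior .
\]
We shall use the two conditions of \cite{AFT,LAJLYC}; the law $\mathrm{ID}(a,\rho)$ is recalled in Section~\ref{sec:ID}.
\begin{itemize}
\item[$(i)$] $\sigma$ is continuous and $|\sigma(z)|\leq a_1+a_2|z|^{a_3}$ on $\R$, for some $a_1,a_2,a_3>0$.
\item[$(ii)$] For each $\ell\in[L]$, $\sum_{j=1}^{n}V_{n,j}^{(\ell)}$ converges in law to $\mathrm{ID}(a^{(\ell)},\rho^{(\ell)})$ as $n\to\infty$.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

\subsection{Matrices}

Let $\Sd$ be the set of symmetric positive semi-definite $d\times d$ matrices. The square root $\bk\mapsto\bk^{1/2}$ is continuous on $\Sd$. We write $\Id_m\otimes\bk$ for the block diagonal matrix with $m$ blocks equal to $\bk$.

The continuity theorem \cite[Theorem~5.3]{Kal} says that random vectors $X_r$ in $[0,\infty)^p$ converge in law to a random vector $X$ in $[0,\infty)^p$ if $\E\e^{-t^\top X_r}\to\E\e^{-t^\top X}$ for all $t\in[0,\infty)^p$. Consequently, for random elements $\mathbf X_r,\mathbf X$ of $\Sd$,
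\begin{equation}\label{eq:cont}
\E\e^{-\Tr(\bth\mathbf X_r)}\to\E\e^{-\Tr(\bth\mathbf X)}\ \text{ for all }\bth\in\Sd
\quad\Longrightarrow\quad \mathbf X_r\to\mathbf X\ \text{ in law}.
\end{equation}
Indeed, let $v_1,\ldots,v_p$ be the sums $e_i+e_j$, $i\leq j$, of two vectors of the standard basis. The numbers $v_i^\top\bk v_i$ are linear coordinates on the symmetric matrices, they are non-negative on $\Sd$, and $\sum_it_iv_i^\top\bk v_i=\Tr(\bth\bk)$ with $\bth=\sum_it_iv_iv_i^\top\in\Sd$.

\subsection{Infinitely divisible distributions}\label{sec:ID}

Let $a\geq0$ and let $\rho$ be a measure on $(0,\infty)$ with $\int\min\{1,x\}\rho(\dd x)<\infty$. Then $\mathrm{ID}(a,\rho)$ is the law on $[0,\infty)$ with Laplace transform $\e^{-\psi}$, where $\psi$ is the continuous function
\begin{equation}\label{eq:psi}
\psi(t):=at+\int_{(0,\infty)}(1-\e^{-tx})\,\rho(\dd x),\qquad t\geq0.
\end{equation}
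As $1-\e^{-tx}$ is non-decreasing and concave in $t$ and vanishes at $t=0$, we have
\begin{equation}\label{eq:concave}
1-\e^{-tx}\leq(1+t)(1-\e^{-x}),\qquad t,x\geq0.
\end{equation}
In particular $\psi(t)\leq(1+t)\psi(1)$.

Let $\{T_j\}$ be the points, finitely or infinitely many, of a Poisson process with mean measure $\rho$. Let $\{Q_j\}_{j\geq1}$ be i.i.d., non-negative, integrable and independent of the process. Campbell's formula for the marked process \cite[Sections~3.2 and~5.2]{Kin} reads $\E\e^{-\sum_jT_jQ_j}=\exp(-\int\E[1-\e^{-xQ_1}]\rho(\dd x))$, that is,
\begin{equation}\label{eq:campbell}
\E\exp\Big(-a\,\E Q_1-\sum_jT_jQ_j\Big)=\exp\big(-\E\,\psi(Q_1)\big).
\end{equation}
Replacing $Q_j$ with $\varepsilon Q_j$ and letting $\varepsilon\downarrow0$, we see that $\sum_jT_jQ_j<\infty$ a.s.

\subsection{Gaussian mixtures}

We denote by $\mathcal N_p(c,\bC)$ the possibly degenerate Gaussian law on $\R^p$ with mean $c$ and covariance matrix $\bC$, and by $\varphi_{(c,\bC)}$ its density when $\bC$ is invertible. If $(c,\bC)$ is random under a probability measure $\mathbb P$, then $\mathcal{GM}_p^{\mathbb P}(c,\bC)$ is the law $A\mapsto\E_{\mathbb P}[\mathcal N_p(c,\bC)(A)]$.

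\section{The infinite-width limit under the prior}\label{sec:prior}

We equip $\Nb:=\mathbb N^*\cup\{\infty\}$ with the distance $|1/n-1/n'|$, and we set $s(z):=\sigma(z)\sigma(z)^\top$ for $z\in\R^d$. For $\ell\in[L]$, let $\{\eta_j^{(\ell)}\}_{j\geq1}$ be standard Gaussian vectors in $\R^d$ and let $\{T_j^{(\ell)}\}$ be the points of a Poisson process with mean measure $\rho^{(\ell)}$. Under $\Pprior$, we take these vectors and processes independent of one another and of the network. For $\bk\in\Sd$ and $n\in\mathbb N^*$ define
\begin{align*}
\bF_n^{(\ell)}(\bk)&:=C_B1_d1_d^\top+C_W\sum_{j=1}^nV_{n,j}^{(\ell)}\,s(\bk^{1/2}\eta_j^{(\ell)}),\\
\bF_\infty^{(\ell)}(\bk)&:=C_B1_d1_d^\top+C_W\Big(a^{(\ell)}\int s\,\dd\mathcal N_d(0,\bk)+\sum_jT_j^{(\ell)}s(\bk^{1/2}\eta_j^{(\ell)})\Big).
\end{align*}
Under $(i)$ the last series converges a.s., since its terms lie in $\Sd$ and their traces are summable by Section~\ref{sec:ID}. For $\bn\in\Nb^L$ we put
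\[
\bK_\bn^{(1)}:=\bK^{(1)}:=C_B1_d1_d^\top+\frac{C_W}{n_0}\bx^\top\bx,\qquad
\bK_\bn^{(\ell+1)}:=\bF_{n_\ell}^{(\ell)}(\bK_\bn^{(\ell)}),\quad\ell\in[L],
\]
and we abbreviate
\[
\bK_\bn:=\bK_\bn^{(L+1)},\qquad\bK:=\bK_{(\infty,\ldots,\infty)}.
\]
When all the widths are infinite this is the stochastic recursion of \cite{LAJLYC}, so $\bK$ is the matrix denoted by $\bK^{(L+1)}(\bx)$ in \cite{AFT}.

\begin{thm}\label{thm:prior}
Assume $(i)$ and $(ii)$. Under $\Pprior$:
\begin{itemize}
\item[$(a)$] for $\bn\in(\mathbb N^*)^L$, the output $Z^{(L+1)}(\bx)$ has law $\mathcal{GM}_{md}^{\Pprior}(0,\Id_m\otimes\bK_\bn)$;
\item[$(b)$] the law of $\bK_\bn$ is a weakly continuous function of $\bn\in\Nb^L$.
\end{itemize}
\end{thm}

The theorem follows from a statement about a single layer, whose proof closes the section.

\begin{lem}\label{le:layer}
Assume $(i)$ and $(ii)$. For each $\ell\in[L]$, the law of $\bF_n^{(\ell)}(\bk)$ is a weakly continuous function of $(n,\bk)\in\Nb\times\Sd$.
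\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:prior}]
$(a)$ Put $\bH^{(1)}:=\bK^{(1)}$ and
\[
\bH^{(\ell+1)}:=C_B1_d1_d^\top+C_W\sum_{j=1}^{n_\ell}V_{n_\ell,j}^{(\ell)}\,s(Z_j^{(\ell)}),\qquad\ell\in[L].
\]
By \eqref{eq:net}, the vectors $Z_h^{(1)}$ are i.i.d.\ with law $\mathcal N_d(0,\bH^{(1)})$. Likewise, the vectors $Z_h^{(\ell+1)}$ are i.i.d.\ with law $\mathcal N_d(0,\bH^{(\ell+1)})$ given $\{V_{n_\ell,j}^{(\ell)},Z_j^{(\ell)}\}_j$, and hence also given $\bH^{(\ell+1)}$ alone. The variances $\{V_{n_\ell,j}^{(\ell)}\}_j$ are independent of $(\bH^{(\ell)},\{Z_j^{(\ell)}\}_j)$. So, given $\bH^{(\ell)}=\bk$, the matrix $\bH^{(\ell+1)}$ has the law of $\bF_{n_\ell}^{(\ell)}(\bk)$. By induction $\bH^{(L+1)}$ has the law of $\bK_\bn$, which gives $(a)$.

$(b)$ Let $\bn\to\bn'$ in $\Nb^L$. We show by induction on $\ell$ that $\bK_\bn^{(\ell)}\to\bK_{\bn'}^{(\ell)}$ in law; for $\ell=1$ there is nothing to prove. If this holds for $\ell$, then $(n_\ell,\bK_\bn^{(\ell)})\to(n'_\ell,\bK_{\bn'}^{(\ell)})$ in law, because $n_\ell$ is deterministic. For $f$ bounded and continuous on $\Sd$, the function $g(n,\bk):=\E f(\bF_n^{(\ell)}(\bk))$ is bounded and, by Lemma~\ref{le:layer}, continuous. By the independence of the layers,
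\[
\E f(\bK_\bn^{(\ell+1)})=\E g(n_\ell,\bK_\bn^{(\ell)})\longrightarrow\E g(n'_\ell,\bK_{\bn'}^{(\ell)})=\E f(\bK_{\bn'}^{(\ell+1)}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:layer}]
We drop the index $\ell$. Taking logarithms shows that, for $u_n\in[0,n]$, $u\in[0,\infty)$ and $n\to\infty$,
\begin{equation}\label{eq:euler}
(1-u_n/n)^n\to\e^{-u}\quad\Longleftrightarrow\quad u_n\to u.
\end{equation}
Let $\psi_n(t):=n\,\E[1-\e^{-tV_{n,1}}]$ for finite $n$, and let $\psi_\infty$ be the function \eqref{eq:psi}. The Laplace transform of $\sum_{j=1}^nV_{n,j}$ is $(1-\psi_n/n)^n$, so $\psi_n\to\psi_\infty$ pointwise by $(ii)$ and \eqref{eq:euler}. These functions are non-decreasing and continuous, the limit included, hence the convergence is locally uniform. Together with \eqref{eq:concave}, this gives
\begin{equation}\label{eq:key}
(n,t)\mapsto\psi_n(t)\ \text{ is continuous on }\Nb\times[0,\infty),\qquad 0\leq\psi_n(t)\leq c\,(1+t),
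\end{equation}
where $c:=\sup_n\psi_n(1)<\infty$.

Fix $\bth\in\Sd$ and set
\[
Q_j(\bk):=C_W\,\sigma(\bk^{1/2}\eta_j)^\top\bth\,\sigma(\bk^{1/2}\eta_j)\geq0,\qquad u(n,\bk):=\E\,\psi_n(Q_1(\bk)).
\]
By $(i)$, $Q_1(\bk)$ is continuous in $\bk$ and, for $\bk$ in a bounded set, it is at most a constant times the integrable variable $1+\|\eta_1\|^{2a_3}$. By \eqref{eq:key} and dominated convergence, $u$ is continuous on $\Nb\times\Sd$.

For finite $n$ we have $\Tr(\bth\bF_n(\bk))=C_B1_d^\top\bth1_d+\sum_{j=1}^nV_{n,j}Q_j(\bk)$. The summands are i.i.d., and conditioning on $\eta_1$ gives $\E\e^{-V_{n,1}Q_1(\bk)}=1-u(n,\bk)/n$. Using \eqref{eq:campbell} for $n=\infty$, we obtain
\[
\E\e^{-\Tr(\bth\bF_n(\bk))}=\e^{-C_B1_d^\top\bth1_d}\times
\begin{cases}
\big(1-u(n,\bk)/n\big)^n&\text{if }n<\infty,\\
\e^{-u(\infty,\bk)}&\text{if }n=\infty.
\end{cases}
\]
The right-hand side is continuous in $(n,\bk)$ by \eqref{eq:euler} and the continuity of $u$. We conclude by \eqref{eq:cont}.
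\end{proof}

\section{The infinite-width limit under the posterior}\label{sec:posterior}

For $\bk\in\Sd$ define
\[
\bLa(\bk):=\Id_m\otimes\big(\bk(\Id_d+2\bk)^{-1}\big),\qquad
\lambda(\bk):=2\bLa(\bk)y,\qquad
w(\bk):=\frac{\exp(2y^\top\bLa(\bk)y)}{\det(\Id_d+2\bk)^{m/2}}.
\]
These three functions are continuous on the whole of $\Sd$. The matrix $2\bLa(\bk)$ is symmetric with eigenvalues in $[0,1)$, so $0<w\leq\e^{\|y\|^2}$. Our main result is the following.

\begin{thm}\label{thm:posterior}
Assume $(i)$ and $(ii)$, and let $\mathbb S$ be the probability measure given by $\dd\mathbb S\propto w(\bK)\,\dd\Pprior$. Then
\begin{equation}\label{eq:main}
\lim_{n_L\to\infty}\ldots\lim_{n_1\to\infty}(\Ppost)_{Z^{(L+1)}(\bx)}=\mathcal{GM}_{md}^{\mathbb S}(\lambda(\bK),\bLa(\bK))\quad\text{weakly},
\end{equation}
where $(\Ppost)_{Z^{(L+1)}(\bx)}$ is the law of the output under the posterior. The same limit is obtained if the $L$ limits are taken in any other order, or if $\min\{n_1,\ldots,n_L\}\to\infty$. If moreover
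\begin{equation}\label{eq:inv}
\Pprior(\det\bK>0)=1,
\end{equation}
then the limit has density $\E_{\mathbb S}[\varphi_{(\lambda(\bK),\bLa(\bK))}(\xi)]$, $\xi\in\R^{md}$.
\end{thm}

\begin{remark}
Under \eqref{eq:inv}, put $\mathbf L:=2\Id_d+\bK^{-1}$. Then $\mathbf L^{-1}=\bK(\Id_d+2\bK)^{-1}$, and so
\[
\bLa(\bK)=\Id_m\otimes\mathbf L^{-1},\qquad\lambda(\bK)=\mathrm{vec}\big((2\by\mathbf L^{-1})^\top\big),
\]
\[
w(\bK)=\frac{\exp\big(\Tr[\by(\Id_d+(2\bK)^{-1})^{-1}\by^\top]\big)}{\det(\Id_d+2\bK)^{m/2}}.
\]
These are the covariance matrix, the mean and the change of measure in \cite[Theorem~3]{AFT}. That result is therefore contained in Theorem~\ref{thm:posterior}.
\end{remark}

Besides Theorem~\ref{thm:prior} we only need Gaussian conjugacy, in a form which allows singular covariance matrices. We verify it after the proof of the theorem.

\begin{lem}\label{le:gauss}
For every $\bk\in\Sd$, as measures on $\R^{md}$,
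\[
\e^{\|y\|^2-\|\xi-y\|^2}\,\mathcal N_{md}(0,\Id_m\otimes\bk)(\dd\xi)=w(\bk)\,\mathcal N_{md}(\lambda(\bk),\bLa(\bk))(\dd\xi).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:posterior}]
For $\bn\in\Nb^L$ consider the probability measure
\[
\Pi_\bn(A):=\frac{\E\big[w(\bK_\bn)\,\mathcal N_{md}(\lambda(\bK_\bn),\bLa(\bK_\bn))(A)\big]}{\E\,w(\bK_\bn)}.
\]
If all the widths are finite, $\Pi_\bn$ is the posterior law of the output, by Theorem~\ref{thm:prior}$(a)$ and Lemma~\ref{le:gauss}. If they are all infinite, it is the right-hand side of \eqref{eq:main}.

Let $f$ be bounded and continuous on $\R^{md}$, and let $\eta$ be a standard Gaussian vector in $\R^{md}$. The function $g(\bk):=\E f(\lambda(\bk)+\bLa(\bk)^{1/2}\eta)$ is bounded and continuous, and so is $w>0$. By Theorem~\ref{thm:prior}$(b)$,
\[
\int f\,\dd\Pi_\bn=\frac{\E[w(\bK_\bn)g(\bK_\bn)]}{\E\,w(\bK_\bn)}
\]
is continuous in $\bn\in\Nb^L$. Continuity at $(\infty,\ldots,\infty)$ is the claim for $\min_\ell n_\ell\to\infty$. Continuity also shows that sending one width to infinity, while the others are fixed in $\Nb$, just replaces that width by $\infty$ in $\Pi_\bn$. Doing so $L$ times, in any order, leads to $\Pi_{(\infty,\ldots,\infty)}$. Finally, under \eqref{eq:inv} the matrix $\bLa(\bK)$ is $\mathbb S$-a.s.\ invertible, and Tonelli's theorem gives the density.
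\end{proof}

\begin{proof}[Proof of Lemma \ref{le:gauss}]
In terms of $\bC:=\Id_m\otimes\bk$ we have $\bLa=\bC(\Id_{md}+2\bC)^{-1}$, $\lambda=2\bLa y$ and $w=\det(\Id_{md}+2\bC)^{-1/2}\e^{2y^\top\bLa y}$. In an orthonormal basis of eigenvectors of $\bC$ both sides of the identity are product measures. We may therefore work in dimension one, with a variance $c\geq0$ and $\Lambda=c/(1+2c)$. If $c=0$, both sides are the unit mass at $0$. If $c>0$, their densities agree because $c^{-1/2}=(1+2c)^{-1/2}\Lambda^{-1/2}$ and
\[
y^2-(\xi-y)^2-\frac{\xi^2}{2c}=2y\xi-\frac{\xi^2}{2\Lambda}=2\Lambda y^2-\frac{(\xi-2\Lambda y)^2}{2\Lambda}.\qedhere
\]
\end{proof}

\section{Sufficient conditions for \eqref{eq:inv}}\label{sec:inv}

The proof of the main theorem is complete, and \eqref{eq:inv} served only to provide a density. In \cite[Theorems~4 and~5]{AFT} this condition is established for Lipschitz activation functions by means of the area formula. We show that the continuity of $\sigma$ is enough. The arguments are those of \cite{JGH} and \cite{CCMO} for deterministic kernels, combined with the fact that an i.i.d.\ sequence is a.s.\ dense in the support of its law.

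\begin{thm}\label{thm:inv}
Assume $(i)$ and $(ii)$ and that, for each $\ell\in[L]$, $a^{(\ell)}>0$ or $\rho^{(\ell)}((0,\infty))=\infty$. Then \eqref{eq:inv} holds in each of the following cases:
\begin{itemize}
\item[$(a)$] $\sigma$ is not constant and the inputs are linearly independent;
\item[$(b)$] $\sigma$ is not a polynomial, and the inputs are distinct if $C_B>0$, and non-zero and pairwise non-proportional if $C_B=0$.
\end{itemize}
\end{thm}

A Lipschitz function which is not affine satisfies $(i)$ and is not a polynomial. The assumption $a^{(1)}>0$ of \cite[Theorem~5]{AFT} is not needed in $(b)$.

\begin{proof}
Say that $\bk\in\Sd$ is \emph{spanning} if $v=0$ is the only vector such that $v^\top\sigma(z)=0$ for all $z$ in the range of $\bk$.

If $\bk$ is spanning, then $\bF_\infty^{(\ell)}(\bk)$ is a.s.\ invertible. Indeed, the range of $\bk$ is the support of $\mathcal N_d(0,\bk)$. Almost surely, the vectors $\zeta_j:=\bk^{1/2}\eta_j^{(\ell)}$ are dense in this range and, if $\rho^{(\ell)}$ is infinite, there are infinitely many points $T_j^{(\ell)}$. On this event, let $v^\top\bF_\infty^{(\ell)}(\bk)v=0$. If $a^{(\ell)}>0$, then $\int(v^\top\sigma)^2\,\dd\mathcal N_d(0,\bk)=0$. Otherwise $v^\top\sigma(\zeta_j)=0$ for every $j\geq1$. In both cases the continuous function $v^\top\sigma$ vanishes on the range of $\bk$, so $v=0$.

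An invertible matrix is spanning: if $v^\top\sigma(z)=0$ on $\R^d$, then varying $z_i$ alone gives $v_i=0$, since $\sigma$ is not constant. By induction on the layers it remains to check that $\bK^{(1)}$ is spanning. In case $(a)$ this matrix is invertible.

In case $(b)$, $\bK^{(1)}$ is the Gram matrix of the non-zero and pairwise non-proportional vectors $r_i:=(\sqrt{C_B},\sqrt{C_W/n_0}\,x(i)^\top)^\top$. Its range consists of the vectors $(r_i^\top t)_{i\in[d]}$, $t\in\R^{n_0+1}$. Suppose that $\sum_iv_i\sigma(r_i^\top t)=0$ for all $t$ and that, say, $v_1\neq0$. For $i\geq2$ choose $b_i$ with $r_i^\top b_i=0$ and $r_1^\top b_i=1$. Taking successive differences in $t$ with steps $hb_2,\ldots,hb_d$ removes all the terms but the first. Hence $\Delta_h^{d-1}\sigma=0$ on $\R$ for every $h\in\R$, where $\Delta_h\sigma:=\sigma(\cdot+h)-\sigma$. A continuous function with this property is a polynomial, by a classical theorem of Fr\'echet (see \cite[Section~3]{CCMO} for a proof). This contradicts $(b)$.
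\end{proof}

\begin{thebibliography}{99}

\bibitem{AFT} N. Apollonio, G. Franzina and G. L. Torrisi. Posterior Bayesian neural networks with dependent weights. arXiv:2507.22095.

\bibitem{BDL} F. Bassetti, V. De Palma and L. Ladelli. Large deviation principles for convolutional Bayesian neural networks. arXiv:2603.06023.

\bibitem{BGIPR} F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore and P. Rotondo. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. {\em J. Mach. Learn. Res.} 26, 2025. arXiv:2406.03260.

\bibitem{CCMO} L. Carvalho, J. L. Costa, J. Mour\~ao and G. Oliveira. The positivity of the neural tangent kernel. arXiv:2404.12928.

\bibitem{FFP} S. Favaro, S. Fortini and S. Peluchetti. Stable behaviour of infinitely wide deep neural networks. arXiv:2003.00394.

\bibitem{Feller} W. Feller. {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.

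\bibitem{H} B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. {\em Ann. Appl. Probab.} 33, 2023. arXiv:2107.01562.

\bibitem{HBNPS} J. Hron, Y. Bahri, R. Novak, J. Pennington and J. Sohl-Dickstein. Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541.

\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. {\em NeurIPS}, 2018. arXiv:1806.07572.

\bibitem{Kal} O. Kallenberg. {\em Foundations of Modern Probability}, 2nd edition. Springer, 2002.

\bibitem{Kin} J. F. C. Kingman. {\em Poisson Processes}. Oxford University Press, 1993.

\bibitem{LAJLYC} H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. {\em J. Mach. Learn. Res.} 24, 2023. arXiv:2205.08187.

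\bibitem{LBN} J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. {\em ICLR}, 2018. arXiv:1711.00165.

\bibitem{MPT} C. Macci, B. Pacchiarotti and G. L. Torrisi. Large and moderate deviations for Gaussian neural networks. Preprint, 2024.

\bibitem{MHR} A. G. de G. Matthews, M. Rowland, J. Hron, R. E. Turner and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271.

\bibitem{Neal} R. M. Neal. {\em Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem{NXL} R. Novak, L. Xiao, J. Lee, Y. Bahri, G. Yang, J. Hron, D. A. Abolafia, J. Pennington and J. Sohl-Dickstein. Bayesian deep convolutional networks with many channels are Gaussian processes. {\em ICLR}, 2019. arXiv:1810.05148.

\bibitem{RW} C. E. Rasmussen and C. K. I. Williams. {\em Gaussian Processes for Machine Learning}. MIT Press, 2006.

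\end{thebibliography}

\end{document}
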